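# Inverse parametric linear programming with sublinearly many constraints for continuous PWA functions on triangulations of polyhedra

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Every continuous piecewise affine (PWA) function is part of the optimal solution of a parametric linear program. This paper asks how many constraints that program needs when the function is defined on a triangulation with $N$ cells. For one or two parameters, a fixed number of outputs and $k\ge c\log N$ auxiliary variables, the worst-case answer is $\Theta(N/k+\sqrt N)$. For three parameters, the same law holds up to logarithmic factors once $k$ exceeds a power of $\log N$. In every dimension, $N^{3/4}$ variables and constraints suffice, up to a factor polynomial in the dimensions and in $\log N$. The data are arbitrary real numbers, the domain may be unbounded, and no convex lifting is assumed. Recovery is exact and the optimizer is unique. The magnitude of the coefficients is not bounded.**

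## I. INTRODUCTION

Inverse parametric programming looks for an optimization problem whose solution is a prescribed feedback law. Baes, Diehl and Necoara [1] proved that a convex problem exists for continuous laws. For continuous PWA laws, linear programs were constructed from differences of convex functions in [9], and from convex liftings in [17]. Nguyen, Olaru and Rodriguez-Ayerbe [15] extended the second construction to unbounded domains. A main purpose of this work is to implement PWA controllers by small programs, and the removal of constraints is the subject of [16].

These constructions use very few auxiliary variables. They leave open how small the program can be made, and how many constraints an additional variable can save.

Some information comes from neighbouring fields. Neural networks of linear size represent finite element functions under assumptions on the mesh [8], and all planar PWA functions [21]. Square-root savings are known for functions of one variable [4] and for random polytopes [12]. The closest result is due to Black, Hertrich, Kober and Loho [2]: the largest virtual extension complexity [10] of an $N$-gon is $\Theta(\sqrt N)$. This corresponds to a single parameter. Exact circuits of polynomial size are obtained from efficient optimization algorithms in [20], for instance for the matching polytope. We know of no earlier sublinear bound for general triangulations with two or more parameters.

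This paper gives a sublinear bound in every dimension. Above a polylogarithmic number of variables, it also determines the exchange rate between variables and constraints, up to constants in the plane and up to logarithms in space (Theorem 3.2). The main step, Theorem 3.1, turns a point location procedure into a linear program in which a table with $W$ entries costs only about $\sqrt W$ variables and constraints.

The difficulty is that point location is discontinuous, whereas the optimizer is continuous. We resolve it by an identity which remains exact when the located cell is wrong.

Several ingredients are borrowed. Storing a table in a dense matrix is familiar from neural network approximation [4], [13], and so is taking the median of perturbed evaluations [5], [13]. Treating one order of magnitude at a time is in the spirit of [7]. The search procedures come from [11], [18], [19] and from the jump-and-walk method [3], [14]. The lower bound is a parameter count of the kind used in [6].

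## II. PROBLEM FORMULATION

### A. Generalities and basic notions

The norm $\|\cdot\|$ is the maximum norm. Logarithms are binary and $N\ge2$. There are $d$ parameters and $m$ outputs, and $n=d+1$.

*Definition 1:* A *triangulation* of a full-dimensional convex polyhedral cone $C\subseteq\mathbb R^n$ is a family of cones $\sigma_0,\dots,\sigma_{N-1}$, called *cells*, such that:

1. each cell is generated by $n$ linearly independent vectors;
2. the union of the cells is $C$, and any two meet in a common face.

A triangulation of a full-dimensional polyhedron $\mathcal X\subseteq\mathbb R^d$ is a triangulation of the closure $C$ of $\{(tx,t):x\in\mathcal X,\ t>0\}$.

Generators with $t>0$ correspond to vertices in $\mathcal X$, and those with $t=0$ to rays. For a polytope, this is the usual notion of triangulation.

*Definition 2:* A *circuit* with input $w$ is a sequence of *gates*
$$z_i=\max_{1\le j\le r_i}\ell_{ij}(w,z_1,\dots,z_{i-1}),\qquad i=1,\dots,k,$$
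where the $\ell_{ij}$ are linear forms. Its outputs are linear forms in $(w,z)$. Its *size* is $\sum_i r_i$.

A minimum of two terms, an absolute value and a clipping to an interval each cost $O(1)$ gates and size. Since there are no constant terms, a circuit returns zero on the input zero.

*Definition 3:* A *search procedure* for a triangulation of $C$ is a sequence of $T\ge1$ instructions with input $p\in\mathbb R^n$. Each fills a new real register in one of three ways. Below, $r,r',\alpha$ denote fixed affine functions of $p$ and of the earlier registers.

- A *maximum* returns $\max(r,r')$.
- A *test* returns $1$ if $r>0$, and $0$ otherwise.
- A *look-up of width $W$* returns $a_\alpha^Tp+c_\alpha$, from a fixed table $(a_j,c_j)_{0\le j<W}$.

We require the following for all $p\in\operatorname{int}C$ with $\|p\|\le2$, outside finitely many *exceptional* hyperplanes. Every address $\alpha$ is an integer within the range of its table, and the last register is the index of a cell containing $p$.

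Maxima and tests are given width $1$. If the widths are $W_1,\dots,W_T$, the *weight* of the procedure is
$$\omega=\sqrt N+\sum_{t=1}^T\sqrt{W_t}.$$

By induction, each register equals one of finitely many affine functions of $p$. In particular, registers are bounded. Boolean operations are available through $\max$ and $r\mapsto1-r$. A bit $b$ can select between $r$ and $r'$ through $\max(r-R(1-b),\,r'-Rb)$, with $R$ large.

### B. Problem formulation

**Problem statement:** Given $f:\mathcal X\to\mathbb R^m$, find a program
$$\min_{z\in\mathbb R^k,\;u\in\mathbb R^m}\ c_z^Tz+c_u^Tu\qquad\text{s.t.}\qquad H_xx+H_zz+H_uu\le K\tag{1}$$
which *recovers* $f$. This means that, for every $x\in\mathcal X$, the optimal solution is unique and satisfies $u=f(x)$. The number $k$ of auxiliary variables and the number $M$ of inequalities should be small. Nothing is required for $x\notin\mathcal X$.

*Assumption 1:* The function $f$ is continuous, and affine on each set $\{x:(x,1)\in\sigma_\alpha\}$, for a triangulation of $\mathcal X$ with $N$ cells.

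Every continuous PWA function satisfies this assumption for some $N$, after subdivision. For a cell complex of a polytope, barycentric subdivision gives one cell per maximal chain of faces. For a polygon with $e$ edges partitioned into $R$ convex regions, Euler's formula gives $N=O(R+e)$. Unlike [15], we do not require convex liftability.

Put $F(x,t)=tf(x/t)$ for $t>0$. Since $\mathcal X$ is convex, $f$ is Lipschitz. Hence, for a recession direction $r$, the limit of $f(x+\tau r)/\tau$ as $\tau\to\infty$ does not depend on $x$. The linear pieces of $F$ therefore also agree at $t=0$. Thus $F$ extends to a continuous function on $C$ which is linear on every cell, and $f(x)=F(x,1)$.

## III. CONSTRUCTIVE SOLUTION

### A. Circuits and tables

The first observation reduces the problem to the construction of a circuit. Related translations appear in [10].

*Proposition 1:* Let $z^*(w)$ be the vector of gate values of a circuit. There is a vector $c$ such that, for all $w$, the inequalities $z_i\ge\ell_{ij}(w,z_1,\dots,z_{i-1})$ imply
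$$c^T(z-z^*(w))\ge\|z-z^*(w)\|_1.\tag{2}$$
Consequently, a circuit with $k$ gates and size $M$ which computes $F$ on $C$ gives a program recovering $f$, with $k$ auxiliary variables and $M+2m$ constraints.

*Proof:* Put $\Delta=z-z^*(w)$ and $\delta_i=z_i-\max_j\ell_{ij}(w,z_1,\dots,z_{i-1})\ge0$. If $R$ bounds the absolute values of the coefficients of the forms, then $|\Delta_i-\delta_i|\le R\sum_{j<i}|\Delta_j|$. By induction, there is a constant $D$, depending only on the circuit, with
$$|\Delta_i-\delta_i|\le D\sum_{j<i}\delta_j,\qquad \|\Delta\|_1\le D\sum_j\delta_j.$$
Define $c_j=D+D\sum_{i>j}c_i$, starting from $j=k$. Then
$$c^T\Delta\ge\sum_j\Big(c_j-D\sum_{i>j}c_i\Big)\delta_j=D\sum_j\delta_j\ge\|\Delta\|_1.$$
Finally, set $w=(x,1)$ and equate $u$ with the outputs by $2m$ inequalities. ∎

The saving in constraints comes from the next construction. A variable $s\ge0$ plays the role of the unit.

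*Proposition 2:* Let $a_0,\dots,a_{W-1}\in\mathbb R^q$, let $B>0$, and let $1\le b\le W$ be an integer. There is a circuit with $O(qb)$ gates and size $O(qb+W/b)$ which maps $(s,\alpha s,\xi)$ to $a_\alpha^T\xi$ whenever $\alpha\in\{0,\dots,W-1\}$ and $\|\xi\|\le Bs$.

*Proof:* Put $A=\lceil W/b\rceil$ and pad the table with zeros to length $Ab$. Write $\alpha=ib+j$ with $0\le i<A$ and $0\le j<b$. The function
$$g(\tau)=\max_{0\le h<A}\Big(h\tau-\frac{bh(h+1)}2\Big)=\sum_{h=1}^{A-1}\max(0,\tau-hb)$$
satisfies $g(\alpha+1)-g(\alpha)=i$. Two gates with $A$ forms each therefore give $is$, and hence $js$. A third gives $i^2s=\max_{0\le h<A}(2h\cdot is-h^2s)$.

For $0\le l<b$, compute $e_l=\max(0,\,s-|js-ls|)$. Let $\xi^{(l)}$ be $\xi$ with each coordinate clipped to $[-Be_l,Be_l]$. Then $\xi^{(j)}=\xi$, and $\xi^{(l)}=0$ for $l\ne j$. This costs $O(qb)$.

The last gate is
$$\max_{0\le h<A}\Big(\sum_{l=0}^{b-1}a_{hb+l}^T\xi^{(l)}-R\,(i^2s-2h\cdot is+h^2s)\Big).$$
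Its $h$-th form equals $a_{hb+j}^T\xi-R(i-h)^2s$. For $R\ge2B\max_\alpha\|a_\alpha\|_1$, the maximum is attained at $h=i$. ∎

### B. Exact recovery from inexact location

From now on, $C$ is any triangulated cone, and $F:C\to\mathbb R^m$ is continuous and linear on each cell. Generators are scaled to norm $1$.

*Proposition 3:* There are constants $L,\kappa\ge1$ with the following property. Let $y\in C$, and let $\sigma$ be **any** cell, with generators $v_1,\dots,v_n$. Write $y=\sum_i\lambda_iv_i$ and put
$$\mu=\max(0,-\lambda_1,\dots,-\lambda_n),\qquad t_i=\max(0,\lambda_i-L\mu),\qquad y'=y-\sum_it_iv_i.\tag{3}$$
Then
$$y'\in C,\qquad F(y)=F(y')+\sum_it_iF(v_i),\qquad\|y'\|\le\kappa\operatorname{dist}(y,\sigma).\tag{4}$$

*Proof:* Each $y\in C$ has a unique expansion $y=\sum_v\varphi_v(y)v$ with nonnegative coefficients supported on the generators of one cell. The functions $\varphi_v$ are continuous and piecewise linear on the convex set $C$. They therefore have a common Lipschitz constant $L_0\ge1$. Take $L=nL_0$.

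The point $y^+=\sum_i\max(\lambda_i,0)v_i$ lies in $\sigma$, and $\|y-y^+\|\le n\mu$. Hence
$$\varphi_{v_i}(y)\ge\varphi_{v_i}(y^+)-L\mu\ge\lambda_i-L\mu.$$
As $\varphi_{v_i}\ge0$, we obtain $0\le t_i\le\varphi_{v_i}(y)$. Passing from $y$ to $y'$ thus lowers some positive coefficients of the expansion of $y$ and keeps them nonnegative. So $y$, $y'$ and all $v_i$ with $t_i>0$ lie in one cell. This proves the first two assertions.

The coordinates of $y'$ in the basis $(v_i)$ are $\min(\lambda_i,L\mu)\in[-\mu,L\mu]$, so $\|y'\|\le nL\mu$. The coordinate forms are nonnegative on $\sigma$. Hence $\mu$ is at most a constant times $\operatorname{dist}(y,\sigma)$, and one constant serves for all of the finitely many cells. ∎

With nearly correct cells, repeating (3) makes the remainder shrink quickly. The next fact will force it to vanish after $n$ steps.

*Proposition 4:* For every finite set $\Lambda$ of linear forms on $\mathbb R^n$, there is $\Gamma>1$ such that the following hold for every $w$.

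1. No forms $\ell_0,\dots,\ell_n\in\Lambda$ satisfy $|\ell_i(w)|>\Gamma|\ell_{i+1}(w)|>0$ for all $i<n$.
2. The ratios $|\ell(w)/\ell'(w)|$, with $\ell,\ell'\in\Lambda$ nonzero at $w$, lie in at most $n^2$ intervals of the form $[\rho,\Gamma^2\rho]$.

*Proof:* For each $(n+1)$-tuple of forms, fix a nontrivial relation $\sum_jc_j\ell_j=0$, and let $i$ be the first index with $c_i\neq0$. Choose $\Gamma>1$ larger than all the sums $\sum_{j>i}|c_j/c_i|$. For a chain as in 1, the relation gives $\ell_n=0$ if $i=n$, and $|\ell_i(w)|\le\Gamma|\ell_{i+1}(w)|$ otherwise. Both are contradictions.

Next, let $\rho_1$ be the largest nonzero value $|\ell(w)|$, and let $\rho_{i+1}$ be the largest nonzero value below $\rho_i/\Gamma$. By 1, this sequence has at most $n$ terms. The intervals $[\rho_i/\Gamma,\rho_i]$ contain all nonzero values. Taking quotients proves 2. ∎

*Theorem 3.1:* Suppose that the triangulation has a search procedure with $T$ instructions and weight $\omega$. For every $\beta\in(0,1]$, the function $F$ is computed on all of $C$ by a circuit with
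$$O\big(n^4(n+m)(T+\beta\omega)\big)\ \text{gates and size}\ O\big(n^4(n+m)\,\omega/\beta\big).$$
The implied constants are absolute.

*Proof:* We describe an iteration which depends on a small number $\theta$. We then show that, for each input, most values of $\theta$ in a fixed short list allow a circuit to carry it out exactly.

*Step 1: the constants.* Let $\mathcal A$ be a finite set of affine functions $a^Tp+c$ which contains every function that can occur as the argument of a test, and an equation of each exceptional hyperplane. Choose $e\in\operatorname{int}C$ with $\|e\|\le1$ and with $a^Te\ne0$ for all nonconstant members of $\mathcal A$. Choose $\gamma\in(0,1)$ such that
$$2\gamma\le|a^Te|\le\frac1{2\gamma}\tag{5}$$
for these members, and $|c|\ge\gamma$ for the nonzero constant members.

For each cell, the map $y\mapsto y'$ in (3) has finitely many linear pieces. Let $\mathcal G$ consist of the identity and all products of at most $n$ such pieces, from any cells. Let $\Lambda$ consist of the forms
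$$w\mapsto(Gw)_j,\qquad w\mapsto a^TGw\pm c\,(Gw)_j,$$
where $G\in\mathcal G$, $1\le j\le n$, and $a^Tp+c$ belongs to $\mathcal A$. Note that $\Lambda$ is fixed before $\theta$ is chosen. Take $\Gamma$ from Proposition 4, and set
$$\theta_j=\varepsilon^j\quad(1\le j\le2n^2+1),\qquad0<\varepsilon<\min\Big(\frac{\gamma^2}{\Gamma^2},\frac1{\kappa\Gamma}\Big).$$

*Step 2: good values.* Fix $w\in C$. Call $\theta_j$ *good* if none of the ratios in Proposition 4 lies in $[\gamma\theta_j,\theta_j/\gamma]$. Consecutive intervals of this kind are separated by the factor $\gamma^2/\varepsilon>\Gamma^2$. Each interval $[\rho,\Gamma^2\rho]$ therefore meets at most one of them. Hence at least $n^2+1$ of the $\theta_j$ are good.

Let $\theta$ be good. Let $y=Gw\ne0$ with $G\in\mathcal G$, and put $s=\|y\|$ and $p=y/s+\theta e$. For a nonconstant member of $\mathcal A$,
$$a^Tp+c=\frac{a^Ty+cs}{s}+\theta\,a^Te.$$
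The absolute value of the first term is zero or one of the above ratios. It is thus below $\gamma\theta$ or above $\theta/\gamma$. In both cases, (5) gives
$$|a^Tp+c|\ge\gamma\theta.\tag{6}$$
So $p$ lies on no exceptional hyperplane, and every member of $\mathcal A$ is either zero at $p$ or at least $\gamma\theta$ in absolute value.

*Step 3: the iteration.* Let $\theta$ be good and put $y_0=w$. For $i=0,\dots,n-1$, let $s_i=\|y_i\|$. If $s_i=0$, put $y_{i+1}=0$. Otherwise, apply the search procedure to
$$p_i=y_i/s_i+\theta e,$$
and obtain $y_{i+1}$ from $y_i$ by (3), using the cell $\sigma$ which it returns.

By induction, $y_i\in C$ and $y_i=Gw$ for some $G\in\mathcal G$. Also $p_i\in\operatorname{int}C$ and $\|p_i\|\le2$. By (6), the procedure is correct at $p_i$. Therefore $y_i+\theta s_ie\in\sigma$, and (4) gives
$$s_{i+1}\le\kappa\theta s_i<s_i/\Gamma.$$
Each $s_i$ is the absolute value at $w$ of a form in $\Lambda$. Part 1 of Proposition 4 now forces $y_n=0$. By (4), the terms $\sum_lt_lF(v_l)$ from the $n$ rounds add up to $F(w)$.

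*Step 4: the circuit.* In one round, with current point $y$, compute $s=\|y\|$ and $sp=y+\theta se$. Represent each register $r$ by $sr$.

- Affine functions of $p$ and the registers become linear forms.
- A maximum becomes a gate.
- A test of $r$ becomes $\min\big(s,\max(0,sr/(\gamma\theta))\big)$, which is exact by Step 2.
- A look-up becomes the circuit of Proposition 2 with $\xi=(sp,s)$.

This produces $\alpha s$, where $\alpha$ is the index of the returned cell.

Next, $n$ applications of Proposition 2, with width $N$ and $\xi=y$, give $\lambda_1,\dots,\lambda_n$. From these we compute $\mu$ and $t=(t_1,\dots,t_n)$. The norm of $t$ is at most a constant times $s$. Further $n+m$ applications, with $\xi=t$, give $\sum_lt_lv_l$ and $\sum_lt_lF(v_l)$. If $y=0$, all gates of the round vanish, as required.

Build $n$ rounds for each of the $2n^2+1$ values $\theta_j$. More than half of these copies return $F(w)$. Their componentwise median is therefore $F(w)$, whatever the other copies return. Sorting networks compute the medians with $O(mn^4)$ gates and size.

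For a table of width $W$, take $b=\lceil\beta\sqrt W\rceil$. It costs $O(n(1+\beta\sqrt W))$ gates and size $O(n\sqrt W/\beta)$. One round thus has $O(n(n+m)(T+\beta\omega))$ gates and size $O(n(n+m)\omega/\beta)$. There are $O(n^3)$ rounds in all. ∎

### C. Search procedures of small weight

We use two results from computational geometry.

- *Kirkpatrick* [11]. Let $\mathcal T_0$ be a triangulation of a triangle into $\nu$ triangles, with no further boundary vertices. There are triangulations $\mathcal T_1,\dots,\mathcal T_h$ of the same triangle, with $h=O(\log\nu)$, such that $\mathcal T_h$ is a single triangle, $\mathcal T_j$ has $O(\eta^j\nu)$ triangles for an absolute $\eta<1$, and each triangle of $\mathcal T_{j+1}$ overlaps $O(1)$ triangles of $\mathcal T_j$.
- *Preparata and Tamassia* [18]. A three-dimensional convex cell complex with $\nu$ faces admits point location in $O(\log^2\nu)$ steps with $O(\nu\log^2\nu)$ words of storage. The query point is used only in comparisons with $O(\nu)$ fixed planes. These are the sweep planes through vertices, the planes through edges parallel to a fixed direction, and the planes of facets. All other operations act on pointers and integers of $O(\log\nu)$ bits. We need this only for cells with boundedly many faces.

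*Proposition 5:* Every triangulation with $N$ cells has a search procedure with:

1. $T=O(\log N)$ and $\omega=O(\sqrt N)$, if $n\le3$;
2. $T=O((\log N)^{c_0})$ for an absolute $c_0$, and $\omega=O(\sqrt N\log^3N)$, if $n=4$;
3. $T\le\omega=O\big(n^2N^{3/4}\sqrt{\log(nN)}\big)$, for every $n\ge2$.

*Proof:* For parts 1 and 2, first determine the orthant of $p$ by $n$ tests. In that orthant, the set $\|p\|_1=1$ is a simplex. The cells cut out a complex of at most $N$ polytopes in it, each with $O(1)$ faces. The sign of an affine function at $p/\|p\|_1$ is the sign of a linear form at $p$. We concatenate the tables of the different orthants, and declare all hyperplanes used in comparisons exceptional.

*Part 1.* For $n=3$, complete the complex to a triangulation $\mathcal T_0$ of a larger triangle, with $O(N)$ triangles. Suppose that we know the triangle of $\mathcal T_{j+1}$ containing the query point. Look up the indices and edge equations of the $O(1)$ triangles of $\mathcal T_j$ which overlap it. Test them, and select the correct index. This takes $O(1)$ instructions of width $O(\eta^jN+1)$. A final look-up converts the triangle of $\mathcal T_0$ into a cell. Summing the geometric series gives $\omega=O(\sqrt N)$. For $n=2$, use intervals and delete every second breakpoint at each level.

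*Part 2.* Unroll the query algorithm of [18] into $O(\log^2N)$ stages, padding with dummy accesses. Each stage consists of a Boolean circuit of polylogarithmic size, one access to the stored structure, and one comparison with a plane.

An access is a look-up of width $O(N\log^2N)$ with constant integer entries. The bits of the result are extracted by $O(\log N)$ tests. A comparison is a look-up of width $O(N)$ followed by a test. The bounds follow.

*Part 3.* Choose $o\in\operatorname{int}\sigma_0$ outside all facet hyperplanes of cells. Call a facet shared by two cells a *wall*. There are at most $nN$ walls. For a wall $E$, let $h_E$ be the linear form which vanishes on $E$ and has $h_E(o)=1$. Declare exceptional the hyperplanes $h_E=0$, and the hyperplanes $h_E=h_{E'}$ for distinct forms $h_E,h_{E'}$.

Consider the half-line $o+\tau p$, $\tau\ge0$, which lies in $\operatorname{int}C$. It meets no face of dimension at most $n-2$. Indeed, such a point would lie on two walls of one cell, giving $h_E(p)=h_{E'}(p)=-1/\tau$. The half-line thus passes through a sequence of cells separated by walls. The last cell contains $p$.

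The half-line crosses $E$ exactly when
$$h_E(p)<0\quad\text{and}\quad p-h_E(p)\,o\in E.\tag{7}$$
These are $n$ linear inequalities in $p$. Crossings occur in increasing order of $h_E(p)$. The sequence of walls is therefore determined by the signs of $O(n^2N^2)$ linear forms on $\mathbb R^n$, so at most $(nN)^{O(n)}$ sequences occur.

Fix an integer $l\ge1$. Keep each wall independently with probability $\min(1,c_1n\log(nN)/l)$, where $c_1$ is a large absolute constant. A union bound and Markov's inequality give a set $S$ of $O(n^2N\log(nN)/l)$ walls which meets the last $l$ walls of every sequence of length at least $l$.

The procedure first scans $S$. Using (7), it finds the crossed wall of $S$ with the largest $h_E(p)$, and records the cell on its negative side. If there is none, it records $\sigma_0$. This takes $O(n|S|+1)$ instructions of width $1$. Fewer than $l$ walls remain to be crossed.

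The procedure then takes $l$ steps. Let $\lambda_1,\dots,\lambda_n$ be the coordinate forms of the current cell. Among the indices with $\lambda_i(o)>0$, take one minimizing $\lambda_i(p)/\lambda_i(o)$. If this quotient is negative, the half-line leaves through the facet $\lambda_i=0$, and we move to the neighbour. If there is no negative quotient, we stay. The quotients and the neighbours are obtained by $2n$ look-ups of width $N$, with the quotient replaced by $0$ when $\lambda_i(o)<0$.

Hence
$$\omega=O\big(n^3N\log(nN)/l+nl\sqrt N\big).$$
Take $l=\big\lceil nN^{1/4}\sqrt{\log(nN)}\big\rceil$. ∎

### D. The number of constraints

*Proposition 6:* Fix a triangulation of a polytope with vertices $x_1,\dots,x_\nu$. Identify the functions in Assumption 1 with their vertex values in $\mathbb R^{m\nu}$. For all $f$ outside a proper algebraic subset, every program (1) recovering $f$ satisfies
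$$M(k+m+d+1)\ge m\nu\qquad\text{and}\qquad M\ge k+m.\tag{8}$$

*Proof:* A unique optimizer is a vertex of the feasible set. It solves a nonsingular subsystem of $k+m$ constraints, which proves the second inequality.

Fix $k$, $M$ and one such subsystem for each $x_j$. By Cramer's rule, $(f(x_1),\dots,f(x_\nu))$ is a fixed rational function of the $M(k+m+d+1)$ entries of $H_x,H_z,H_u,K$. If this number is less than $m\nu$, the image lies in a proper algebraic subset. Only finitely many choices of $k$, $M$ and subsystems have this property, and we take the union of their subsets. ∎

Let $M_{d,m}(N,k)$ be the least number of constraints which suffices to recover every function satisfying Assumption 1 with $N$ cells, using at most $k$ auxiliary variables.

*Theorem 3.2:* Let $N\ge2$. In parts 1, 2 and 4, the constant $c$ and the implied constants depend only on $d$ and $m$.

1. If $d\le2$ and $k\ge c\log N$, then
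$$M_{d,m}(N,k)=\Theta\Big(\frac Nk+\sqrt N\Big).$$
2. If $k\ge c(\log N)^c$, then
$$\Omega\Big(\frac Nk+\sqrt N\Big)\le M_{3,m}(N,k)\le O\Big(\frac{N\log^6N}k+\sqrt N\log^3N\Big).$$
3. For all $d$ and $m$, every function satisfying Assumption 1 is recovered with
$$O\Big(d^6(d+m)\,N^{3/4}\sqrt{\log(dN)}\Big)$$
variables and constraints. The implied constant is absolute.
4. Suppose, in addition to Assumption 1, that the cells are located by a binary tree of affine tests with $S$ nodes and depth $h$ (see [19]). If $k\ge ch$, then $k$ auxiliary variables and $O(hS/k+\sqrt{hS})$ constraints suffice.

*Proof:* Fix $d$ and $m$. For a sufficiently large constant $c'$ and $k\ge c'T$, apply Theorem 3.1 with $\beta=\min(1,k/(c'\omega))$, and then Proposition 1. The program has at most $k$ auxiliary variables and
$$O(\omega^2/k+\omega)\tag{9}$$
constraints. Proposition 5 gives the upper bounds in parts 1 and 2. Part 3 follows from the same results with $\beta=1$.

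For part 4, use $O(1)$ look-ups per level of the tree, giving the test, the children and the leaf label of the current node. Add one dummy node per level for searches which have already ended. Internal and dummy nodes have label $0$, and the output is the sum of the labels. Then $T=O(h)$. Since $S\ge N$, the Cauchy–Schwarz inequality gives $\omega=O(\sqrt{hS})$. Now use (9).

For the lower bounds, divide one edge of a $d$-simplex into $N$ parts and join each part to the remaining vertices. This triangulation has $N$ cells and $N+d$ vertices. The first inequality in (8) gives $M=\Omega(N/k)$. The two together give $M(M+d+1)\ge N$, so $M=\Omega(\sqrt N)$. ∎

A triangulated polygon always has at least $N/2$ vertices. In the plane, the lower bound therefore holds for almost every function on *every* triangulated polygon.

**Algorithm 1** Construction of the inverse program

*Input:* A function satisfying Assumption 1, and $\beta\in(0,1]$.
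*Output:* The data of (1).

1. Form $C$ and $F$, and choose a search procedure by Proposition 5.
2. Choose the constants of Proposition 3 and of Step 1 in the proof of Theorem 3.1.
3. For each $\theta_j$, build $d+1$ rounds of location and reduction (3), storing the tables by Proposition 2.
4. Take the componentwise median of the results.
5. Write down the constraints and the cost by Proposition 1.

## IV. EXAMPLES

### Example 1

This example shows how a wrong location is repaired. Let $f(x)=\min(\max(x,0),1)$ on $\mathbb R$. The generators are $(-1,0)$, $(0,1)$, $(1,1)$ and $(1,0)$, and one can take $L=4$.

Let $x=-\delta$ with $0<\delta<1/3$. For very small $\delta$, the perturbed search may return the cell over $[0,1]$. Then
$$y=(1+\delta)(0,1)-\delta(1,1),\qquad\mu=\delta,\qquad t=(1-3\delta,\,0).$$
The remainder is $y'=\delta(-1,3)$. It represents the parameter $-1/3$, however small $\delta$ is. The second round finds the correct cell and leaves the remainder zero.

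### Example 2

The extension complexity $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of facets of a polyhedron having $Q$ as an affine image. The virtual extension complexity $\operatorname{vxc}(P)$ is the least value of $\operatorname{xc}(Q)+\operatorname{xc}(R)$ over polytopes with $P\oplus Q=R$, where $\oplus$ is Minkowski addition [10]. Our construction carries the polygon theorem of [2] to the next dimension.

*Corollary 1:* The largest virtual extension complexity of a three-dimensional polytope with $\nu$ vertices is $\Theta(\sqrt\nu)$.

*Proof:* By Euler's formula, the normal fan of such a polytope $P$ has a triangulation with $O(\nu)$ cells. Apply Theorem 3.1 and Proposition 5 with $C=\mathbb R^3$. The support function of $P$ is then the output $a^Tw+b^Tz^*(w)$ of a circuit of size $M=O(\sqrt\nu)$.

By (2), for $\rho>\|b\|$, both $\rho c^Tz$ and $\rho c^Tz+b^Tz+a^Tw$ are minimized at $z^*(w)$. Their optimal values are finite for every $w$. By linear programming duality, they are the support functions of polytopes $Q$ and $R$ of extension complexity at most $M$. Their difference is the support function of $P$, so $P\oplus Q=R$.

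Taking faces in a fixed direction preserves the identity $P\oplus Q=R$ and does not increase extension complexity. The lower bound therefore follows from pyramids over the polygons of [2, Theorem 1.3]. ∎

## V. CONCLUSIONS

In every fixed dimension, a continuous PWA function on a triangulation is recovered by a linear program with sublinearly many constraints in the number of cells. With at most two parameters and $c\log N\le k\le\sqrt N$, the optimal product of the numbers of variables and constraints has order $N$ in the worst case. With three parameters and at least polylogarithmically many variables, this holds up to logarithmic factors.

The results concern the dimensions of the program. Its matrix is dense and its coefficients may be very large. By Proposition 6, the number of matrix entries cannot in general be smaller than the number of vertex values.

For $d\ge4$, the optimal exponent of $N$ is only shown to lie between $1/2$ and $3/4$. By Theorem 3.1, a search procedure with polylogarithmically many instructions of nearly linear width would close this gap.
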